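# Sharp Initialization-dependent Path-norm Bounds for Neural Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei and Xie recently bounded the Rademacher complexity of networks with one hidden layer by a path-norm of the distance from initialization. They asked for extensions to deep and convolutional networks, and for lower bounds beyond the ReLU. We prove such a bound for arbitrary feedforward graphs and Lipschitz activations, with optimal leading constants. For one hidden layer it is never larger than theirs. It also replaces the logarithm of the width by a relative entropy, and it improves the dependence on the number of outputs polynomially. For the standard activations, $L$ hidden layers of width $m$, $c$ outputs and a data matrix $\mathbf X$ with $n$ columns, we show that a path-norm budget $R$ contributes at most
$$O\Big(\frac Rn\big(\|\mathbf X\|_F+\|\mathbf X\|_\sigma\sqrt{c+L\log m}\,\big)\Big)$$
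to the complexity. For every non-affine activation, a lower bound at a worst-case initialization matches this expression up to a constant factor.

## 1 Introduction

A trained network often has large weights that are nevertheless close to their initial values [4, 18]. This suggests measuring capacity by how far the weights have moved. Lei and Xie [12] did so with a path-norm. Consider networks $\mathbf x\mapsto\mathbf V\gamma(\mathbf W\mathbf x)$ with a 1-Lipschitz activation $\gamma$, $m$ hidden neurons and $c$ outputs, subject to
$$\|\mathbf W-\mathbf W^{(0)}\|_F\le R_W,\qquad\|\mathbf V\|_F\le R_V,\qquad\sum_{j,k}|v_{kj}|\,\|\mathbf w_j-\mathbf w_j^{(0)}\|_2\le R.\tag{1.1}$$
Here $0<R\le\sqrt cR_WR_V$, and at the upper end the third constraint follows from the other two. Their main theorem bounds the Rademacher complexity on $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ by
$$n\mathfrak R_S\le\sqrt cR_V\|\gamma(\mathbf W^{(0)}\mathbf X)\|_F+R\big((2+\sqrt5)\|\mathbf X\|_F+c_m\|\mathbf X\|_\sigma\big),\tag{1.2}$$
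where $c_m=2\sqrt2\big(1+\frac1{2\log(2mc)}\big)\log^{1/2}\big(2mc\lceil\log_2(2\Gamma)\rceil\big)$ and $\Gamma=\sqrt{cm}R_WR_V/R$. Their lower bound concerns the ReLU with $c=1$ and has no counterpart of $c_m$. Several questions remain.

*Is there a bound of this kind at every depth? What is its exact dependence on the depth, the width and the number of outputs? Is the answer the same for all the usual activations?*

Our contributions are as follows.

1. We define an initialization-dependent path-norm for any feedforward graph, including convolutional ones, and bound the complexity in terms of it (Theorem 1). No constant factor is lost per layer, and both leading constants are optimal (Proposition 4).
2. If $\gamma'$ has bounded variation, the path-norm is the only constraint needed on the hidden weights. This gives the rate in the abstract (Theorem 2).
3. We prove a matching lower bound, logarithm included, for every non-affine activation. It holds on every linearly independent sample that satisfies a mild size condition (Theorem 3).
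4. We strengthen (1.2) in its own setting (Corollary 6). The constant $2+\sqrt5$ can be taken arbitrarily close to $1$. Under Frobenius constraints, $\sqrt c\|\mathbf X\|_F$ becomes $\|\mathbf X\|_F+\sqrt c\|\mathbf X\|_\sigma$. Under coordinatewise constraints on the top layer, the logarithm of the width disappears for every initialization.

Section 2 discusses earlier work and Section 3 fixes the setting. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2 Related Work

**Initialization-dependent bounds.** The closest work is [12]. From it we take the shallow path-norm and the idea of splitting a neuron's displacement into geometric scales. Earlier bounds use mixed matrix norms [2] or, for one hidden layer, Euclidean distances [3, 14, 18]. Gouk, Hospedales and Pontil [7] treat deep networks through maximal row sums, losing a factor exponential in the depth. Shamir's recent width-free bound for deep networks [19] is centered at zero.

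**Path-norm bounds.** For ReLU networks centered at zero, path-norm bounds appear in [17]. Golowich, Rakhlin and Shamir [5] showed that removing layers inside an exponential moment avoids a factor $2^L$. Barron and Klusowski [1] combined this with a Markov factorization of the path weights, and Gonon et al. [6] treated general graphs. We use both devices. These results rely on homogeneity, which is lost once the initial network is subtracted. For non-homogeneous activations without a reference network, Nakhleh and Nowak [16] discretize the rescaled activations layer by layer.

**Contraction and entropy.** Relative entropy was used to control the Rademacher complexity of mixtures by Meir and Zhang [21], who also allow offsets in the contraction principle. Our Lemma 7 is a variant of the contraction inequalities in [11, 15] and [13, Theorem E.1].

## 3 Problem Setup

A network is a finite directed acyclic graph. It has input nodes carrying the coordinates of $\mathbf x\in\mathcal X\subseteq\mathbb R^d$, a set of $N$ hidden nodes called neurons, and an output node $o$ whose parents are neurons. Let $\mathbf h_a(\mathbf x)$ be the vector of values at the parents of a node $a$. A neuron $a$ has the value $\gamma(z_a(\mathbf x))$, where $z_a(\mathbf x)=\mathbf w_a^\top\mathbf h_a(\mathbf x)$. The output is
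$$\Psi_{\mathbf W,\mathbf V}(\mathbf x)=\mathbf V\mathbf h_o(\mathbf x)\in\mathbb R^c.$$
Here $\mathbf W=(\mathbf w_a)_a$, and $\mathbf v_a$ denotes the column of $\mathbf V$ belonging to $a$.

We write $\mathrm{hp}(a)$ for the set of hidden parents of $a$ and put $m=\max_a|\mathrm{hp}(a)|$. The largest number of neurons on a directed path is $L$. A fully connected network with $L$ hidden layers of width $m$ has $N=mL$. Convolutional networks are covered because weight sharing only shrinks a class. We assume that $\gamma$ is 1-Lipschitz, since any other constant can be moved into the outgoing weights.

Fix an initialization $(\mathbf W^{(0)},\mathbf V^{(0)})$, and mark the quantities it produces with a superscript $(0)$. Given a sample $S=((\mathbf x_i,y_i))_{i\le n}$, let $\mathbf H_a$ be the matrix with columns $\mathbf h_a^{(0)}(\mathbf x_i)$. Choose a weight $\alpha_a>0$ for each neuron and put
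$$\Phi=\max_a\frac{\|\mathbf H_a\|_F}{\alpha_a},\qquad\Lambda=\max_a\frac{\|\mathbf H_a\|_\sigma}{\alpha_a},$$
where the maxima run over neurons and $\|\cdot\|_\sigma$ is the spectral norm. We exclude the trivial cases $\mathbf X=0$ and $\Phi=0$. The *canonical weights*
$$\alpha_a=\max\big\{1,\ \|\mathbf H_a\|_F/\|\mathbf X\|_F,\ \|\mathbf H_a\|_\sigma/\|\mathbf X\|_\sigma\big\}$$
equal $1$ in the first layer and give $\Phi\le\|\mathbf X\|_F$ and $\Lambda\le\|\mathbf X\|_\sigma$.

For each non-input node, let $\Pi_a$ be an orthogonal projection that fixes $\mathbf h_a^{(0)}(\mathbf x)$ for all $\mathbf x\in\mathcal X$. The identity is always allowed. The *minimal* choice projects onto the span of these vectors.

Let $\Sigma\in\{\pm1\}^{n\times c}$ have independent uniform entries and rows $\boldsymbol\sigma_i^\top$. For a set $\mathcal K$ of parameters, the vector-valued Rademacher complexity is
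$$\mathfrak R_S(\mathcal K)=\frac1n\mathbb E\sup_{(\mathbf W,\mathbf V)\in\mathcal K}\sum_{i=1}^n\boldsymbol\sigma_i^\top\Psi_{\mathbf W,\mathbf V}(\mathbf x_i).$$
The letter $C$ denotes a universal constant, and $\lesssim,\gtrsim$ hide such constants.

## 4 Main Results

### 4.1 Complexity and Generalization Bounds

For a finite set $\mathcal A$ of unit vectors spanning $\mathbb R^c$, let
$$\|\mathbf v\|_{\mathcal A}=\min\Big\{\sum_{\theta\in\mathcal A}|\beta_\theta|:\mathbf v=\sum_{\theta\in\mathcal A}\beta_\theta\theta\Big\}.$$
The standard basis gives the $\ell_1$-norm. A net of the sphere gives nearly the $\ell_2$-norm.

**Definition 1 (Path-norm).** Define recursively
$$r_a=\alpha_a\|\Pi_a(\mathbf w_a-\mathbf w_a^{(0)})\|_2+\sum_{b\in\mathrm{hp}(a)}|w_{ab}|\,r_b,$$
and set
$$\kappa_{\mathcal A}=\sum_{a\in\mathrm{hp}(o)}\|\mathbf v_a\|_{\mathcal A}\,r_a,\qquad\kappa_2=\sum_{a\in\mathrm{hp}(o)}\|\mathbf v_a\|_2\,r_a,\qquad\nu=\|(\mathbf V-\mathbf V^{(0)})\Pi_o\|_F.$$

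All three quantities vanish at the initialization. For $L=1$, $\alpha_a=1$, $\Pi_a=I$ and the standard basis, $\kappa_{\mathcal A}$ is the path-norm in (1.1).

When $\kappa_{\mathcal A}>0$, the weights define a random walk that starts at $o$ and moves backwards until it stops. Writing $\dagger$ for stopping, its transition probabilities are
$$p_o(a)=\frac{\|\mathbf v_a\|_{\mathcal A}r_a}{\kappa_{\mathcal A}},\qquad p_a(b)=\frac{|w_{ab}|r_b}{r_a},\qquad p_a(\dagger)=\frac{\alpha_a\|\Pi_a(\mathbf w_a-\mathbf w_a^{(0)})\|_2}{r_a}.$$
It visits only neurons with $r_a>0$. Let $P$ be its law. Fix reference scales $\rho_a>0$, and a reference walk with positive transition probabilities $q_o,q_a$ and law $Q$.

**Definition 2 (Path entropy).** For $\epsilon\in(0,1]$, put
$$\mathcal D=\log|\mathcal A|+\mathrm{KL}(P\|Q)+\mathbb E_P\sum_{\text{visited neurons }a}\log\frac{4L\,(2+|\log(r_a/\rho_a)|)^2}{\epsilon}.$$
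If $\kappa_{\mathcal A}=0$, put $\mathcal D=0$.

A walk makes at most $L$ choices that are not forced. Uniform reference transitions therefore give
$$\mathrm{KL}(P\|Q)\le L\log(m+1),\tag{4.1}$$
and $\mathrm{KL}(P\|Q)\le\log m$ when $L=1$. The divergence can be much smaller if the path-norm is spread over many paths.

**Theorem 1 (Complexity Bounds).** *Let $\gamma$ be 1-Lipschitz and $R>0$. Suppose that every member of $\mathcal K$ satisfies $\nu\le R_V$, $\kappa_{\mathcal A}\le R$ and $\kappa_{\mathcal A}\mathcal D\le RD$. Then*
$$n\mathfrak R_S(\mathcal K)\le\sqrt cR_V\|\mathbf H_o\|_F+e^\epsilon R\big(\Phi+\Lambda\sqrt{2D}\big).$$

The iterated logarithm of the scales in $\mathcal D$ can be removed for the usual activations. We say that $\gamma'$ has *variation at most $B$* if it agrees almost everywhere with a function of total variation at most $B$ on $\mathbb R$. The sigmoid, tanh and every convex 1-Lipschitz function, including the ReLU, satisfy this with $B=2$. Let
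$$\mathcal B(R,R_V)=\{(\mathbf W,\mathbf V):\kappa_2\le R,\ \nu\le R_V\}.$$

**Theorem 2 (Path-norm Balls).** *If $\gamma$ is 1-Lipschitz and $\gamma'$ has variation at most $B$, then*
$$n\mathfrak R_S(\mathcal B(R,R_V))\le\sqrt cR_V\|\mathbf H_o\|_F+CR\Big(\Phi+\Lambda\sqrt{c+L\log((2+B)N)}\Big).$$

**Remark 1 (Idea and Novelty).** After the initial network is subtracted, a neuron acts as a contraction that depends on the neuron, the data point and the scale $r_a$. We charge a penalty for the choice of neuron and scale, and follow the exponential moment of the penalized supremum through the graph. Taking a linear combination does not increase this moment, and the penalties add up to $\mathcal D$. For Theorem 2 we dominate the dependence on $r_a$ by a coordinatewise monotone curve. Only finitely many pieces of this curve need to be distinguished, although $r_a$ ranges over $(0,\infty)$.

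For the lower bound, let $\Delta=\sup\gamma'-\inf\gamma'$, taken over the points of differentiability. It is positive exactly when $\gamma$ is not affine.

**Theorem 3 (Lower Bounds).** *Consider fully connected networks with $L$ hidden layers of width $m\ge8$ and canonical weights. Put $s=\lfloor\log_2(m/4)\rfloor$. Let $\mathbf x_1,\dots,\mathbf x_n$ be linearly independent, and assume*
$$Ls\le\min\big\{m/2,\ \|\mathbf X\|_F/\max_i\|\mathbf x_i\|_2\big\}.$$
*Let $R>0$, and suppose that one of the following holds:*

*(a) $\gamma$ is the ReLU, all projections are identities, and $R_V>0$;*

*(b) $\gamma$ has Lipschitz constant exactly $1$, the projections are minimal, and $R_V=0$.*

*Then there is an initialization with $R_V\|\mathbf H_o\|_F=0$ and*
$$n\mathfrak R_S(\mathcal B(R,R_V))\ge\frac R{60}\Big(\|\mathbf X\|_F+\|\mathbf X\|_\sigma\big(\sqrt c+\Delta\sqrt{Ls}\big)\Big).$$

**Remark 2 (Tightness).** For unit inputs, the size condition reads $Ls\le\min\{m/2,\sqrt n\}$. The condition always forces $L\le m$, so $\log N\le2\log m$. Under the hypotheses of both theorems and for non-affine $\gamma$, the worst-case path-norm term therefore has the exact order
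$$\frac Rn\Big(\|\mathbf X\|_F+\|\mathbf X\|_\sigma\sqrt{c+L\log m}\Big),$$
with constants depending only on $\gamma$. In contrast, ReLU path-norm balls centered at zero have width-free complexity [1].

**Proposition 4 (Sharpness of Theorem 1).**

*(i) Fix $\epsilon$. If Theorem 1 holds with $e^\epsilon(\Phi+\Lambda\sqrt{2D})$ replaced by $c_1\Phi+c_2\Lambda\sqrt D$, where $c_1,c_2\ge0$ are constants, then $c_1\ge1$ and $c_2\ge\sqrt2$.*

*(ii) There is a 1-Lipschitz $\gamma$ with the following property. For every $n$, there are inputs of norm at most $\sqrt2$, an initialization with $\mathbf H_o=0$, and a class of one-neuron networks with $c=1$ and path-norm $1$ whose complexity is $1/2$.*

By (ii), the scale term in Theorem 1 cannot be dropped, and Theorem 2 has no analogue for all Lipschitz activations.

We next give the resulting risk bound. Let $F$ and $F_S$ be the population and empirical risks for a loss $\ell_y:\mathbb R^c\to[0,\bar\ell]$ that is $G$-Lipschitz in the Euclidean norm.

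**Theorem 5 (Generalization Bounds).** *Fix the initialization, all choices in Definitions 1 and 2, and $\tau>0$ before drawing an i.i.d. sample. With probability at least $1-\delta$, every $(\mathbf W,\mathbf V)$ satisfies*
$$F-F_S\le\frac{2\sqrt2G\tau}n\Big(k_1\sqrt c\|\mathbf H_o\|_F+e^\epsilon k_2\big(\Phi+\Lambda\sqrt{2k_3}\big)\Big)+3\bar\ell\sqrt{\frac{\log\big(2\delta^{-1}\prod_{j=1}^3k_j(k_j+1)\big)}{2n}},$$
*where $k_1=1+\lfloor\nu/\tau\rfloor$, $k_2=1+\lfloor\kappa_{\mathcal A}/\tau\rfloor$ and $k_3=1+\lfloor\mathcal D\rfloor$.*

### 4.2 Comparison with Existing Generalization Bounds

We first specialize to the networks of [12].

**Corollary 6 (Shallow Networks).** *Consider $\mathbf x\mapsto\mathbf V\gamma(\mathbf W\mathbf x)$ with $\gamma$ 1-Lipschitz and $\|\mathbf W-\mathbf W^{(0)}\|_F\le R_W$. Put $T_0=\sqrt cR_V\|\gamma(\mathbf W^{(0)}\mathbf X)\|_F$ and let $\epsilon\in(0,1]$.*

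*(a) The class (1.1) satisfies*
$$n\mathfrak R_S\le T_0+e^\epsilon R\Big(\|\mathbf X\|_F+\|\mathbf X\|_\sigma\sqrt{2\log\big(4mc(2+\log\Gamma)^2/\epsilon\big)}\Big).$$

*(b) The class with $\|\mathbf V\|_F\le R_V$ satisfies*
$$n\mathfrak R_S\le T_0+R_WR_V\big(2\|\mathbf X\|_F+C\|\mathbf X\|_\sigma\sqrt{c+\log m}\big).$$
*If $\gamma$ is the ReLU and $R_W\ge2\min_j\|\mathbf w_j^{(0)}\|_2$, then also*
$$n\mathfrak R_S\gtrsim T_0+R_WR_V\big(\|\mathbf X\|_F+\sqrt c\|\mathbf X\|_\sigma\big).$$

*(c) Let $c=1$ and $\bar{\mathbf v}\in(0,\infty)^m$. The class with $|v_j|\le\bar v_j$ for all $j$ and $\|\mathbf V-\mathbf V^{(0)}\|_F\le R_V$ satisfies*
$$n\mathfrak R_S\le T_0+e^\epsilon\|\bar{\mathbf v}\|_2R_W\big(\|\mathbf X\|_F+\|\mathbf X\|_\sigma\sqrt{2\log(61/\epsilon)}\big).$$

Part (a) with $\epsilon=1/4$ is never larger than (1.2). To see this, let $K=\lceil\log_2(2\Gamma)\rceil$ and $u=\log(2mcK)\ge\log2$. Since $2+\log\Gamma\le2K$, the coefficient of $R\|\mathbf X\|_\sigma$ is at most
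$$e^{1/4}\big(2\sqrt u+\sqrt{2\log16}\big)\le2\sqrt{2u}+2.81\le c_m+2.81.$$
It remains to use $\|\mathbf X\|_\sigma\le\|\mathbf X\|_F$ and $e^{1/4}+2.81<2+\sqrt5$.

On the class in (b), the second term of (1.2) is at least $\sqrt cR_WR_V\|\mathbf X\|_F$. When $\log m\lesssim c$, ours is smaller by a factor of order at least $\min\{\sqrt c,\|\mathbf X\|_F/\|\mathbf X\|_\sigma\}$. The two bounds in (b) agree up to a universal constant whenever $\log m\lesssim c+\|\mathbf X\|_F^2/\|\mathbf X\|_\sigma^2$. The term $\log m$ cannot simply be deleted, by Remark 3 below.

For (c), take unit inputs and a frozen top layer with entries $\pm m^{-1/2}$. Then $\mathfrak R_S\lesssim R_W/\sqrt n$ for every width, initialization and 1-Lipschitz activation. For the ReLU with a standard Gaussian $\mathbf W^{(0)}$, the first term of (1.2) alone contributes order $\sqrt{m/n}$. Centering the top layer, which is elementary, removes that term. The relative entropy removes the remaining $\log m$.

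| Reference | Depth | Activation | Centered at | Main factor besides the norm | Lower bound |
|---|---|---|---|---|---|
| [1] | any | ReLU | zero | $\sqrt{L+\log d}$ | – |
| [7] | any | Lipschitz | initialization | $2^Lc\sqrt{\log(2d)}$ | – |
| [12] | 1 | Lipschitz | initialization | $\sqrt c\,(\Phi+c_m\Lambda)$ | ReLU, $c=1$, up to $c_m$ |
| Theorem 1 | any | Lipschitz | initialization | $\Phi+\Lambda\sqrt{2D}$ | optimal constants |
| Theorem 2 | any | $\gamma'$ of bounded variation | initialization | $\Phi+\Lambda\sqrt{c+L\log(2N)}$ | up to a constant |

*Table 1. The first two rows use $\ell_1$-type norms of the weights and omit the data factor $\sqrt n\max_i\|\mathbf x_i\|_\infty$. The third row is written for Frobenius constraints.*

The bounds of [3, 14] assume control of $\|\mathbf W^{(0)}\|_\sigma$, which we do not. The bound of [14] is width-free for smooth activations and is not implied by ours.

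## 5 Proof of Generalization Bounds

### 5.1 Necessary Lemmas

We use three standard facts.

- For probability vectors $p,q$ and real numbers $y_j$, Jensen's inequality gives
$$\sum_jp_jy_j-\mathrm{KL}(p\|q)\le\log\sum_jq_je^{y_j}.\tag{5.1}$$
- The Khintchine–Kahane inequality [10] states that $\mathbb E\|\sum_i\sigma_i\mathbf u_i\|_2\ge(\frac12\sum_i\|\mathbf u_i\|_2^2)^{1/2}$ for independent signs $\sigma_i$. Apply it to the first column of $\mathbf X\Sigma$, and to $\Sigma^\top\mathbf X^\top\mathbf u$ for a top left singular vector $\mathbf u$ of $\mathbf X$. This gives
$$\sqrt2\,\mathbb E\|\mathbf X\Sigma\|_\sigma\ge\max\{\|\mathbf X\|_F,\sqrt c\|\mathbf X\|_\sigma\}.\tag{5.2}$$
- The unit sphere of $\mathbb R^c$ has a $1/2$-net $\mathcal A$ with at most $5^c$ points [20, Corollary 4.2.13]. Then $\max_{\theta\in\mathcal A}|\theta^\top\mathbf y|\ge\frac78\|\mathbf y\|_2$ for all $\mathbf y$. By duality,
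$$\|\mathbf v\|_{\mathcal A}\le\tfrac87\|\mathbf v\|_2.\tag{5.3}$$

**Lemma 7 (Contraction with Offsets).** *Let $\xi\in\mathbb R^n$ have independent, bounded, symmetric coordinates, and let $\sigma'$ be an independent vector of independent signs. Let $\mathcal T$ be a nonempty set, let $g:\mathcal T\to\mathbb R$ be bounded above, and let $f,t,y:\mathcal T\to\mathbb R^n$ be bounded. Suppose that for all $i$ and all $u,u'\in\mathcal T$,*
$$|f_i(u)|\le|t_i(u)|,\qquad|f_i(u)-f_i(u')|\le\max\{|t_i(u)-t_i(u')|,\,|y_i(u)-y_i(u')|\}.$$
*Then*
$$\mathbb E\exp\sup_{\mathcal T}\Big[g+\sum_i\xi_if_i\Big]\le\mathbb E\exp\sup_{\mathcal T}\Big[g+\sum_i\xi_i(t_i+\sigma_i'y_i)\Big].$$

*Proof.* Replace one coordinate at a time, conditioning on $|\xi_i|$ and on the variables of the other coordinates. This reduces the claim to $n=1$ with $\xi$ a uniform sign.

Put $Z_\pm=\sup_{\mathcal T}[g\pm(t+\sigma'y)]$, $\overline Z=\mathbb E\max\{Z_+,Z_-\}$ and $\underline Z=\mathbb E\min\{Z_+,Z_-\}$. Fix $u,u'$, and let $x=g(u)+f(u)$ and $x'=g(u')-f(u')$. The identity $\mathbb E|a+\sigma'b|=\max\{|a|,|b|\}$ and the first hypothesis give $\max\{x,x'\}\le\overline Z$. The same identity and the second hypothesis give
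$$x+x'\le g(u)+g(u')+\mathbb E\big|t(u)-t(u')+\sigma'(y(u)-y(u'))\big|\le\overline Z+\underline Z.$$
Convexity, monotonicity and Jensen's inequality now yield
$$e^x+e^{x'}\le e^{\overline Z}+e^{x+x'-\overline Z}\le e^{\overline Z}+e^{\underline Z}\le\mathbb E(e^{Z_+}+e^{Z_-}).$$
Take the supremum over $u,u'$ and divide by two. ∎

The next lemma uses Gaussian linearization as in [8].

**Lemma 8.** *Suppose that $\mathbb Ee^{\langle\mathbf y,\xi\rangle}\le e^{\|\mathbf y\|_2^2/2}$ for all $\mathbf y$. If $\|\mathbf H\|_F\le\Phi$ and $\|\mathbf H\|_\sigma\le\Lambda$, then for $\lambda>0$,*
$$\mathbb Ee^{\lambda\|\mathbf H\xi\|_2}\le M(\lambda):=\exp\big(\lambda\Phi+\lambda^2\Lambda^2/2\big).$$

*Proof.* Let $u=(\Lambda^2+\Phi/\lambda)^{-1}$. Let $\mathbf g$ be an independent standard Gaussian vector, and let $\mu_j$ be the eigenvalues of $\mathbf H\mathbf H^\top$. Since $-\log(1-x)\le x/(1-x)$ on $[0,1)$,
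$$\mathbb Ee^{u\|\mathbf H\xi\|_2^2/2}=\mathbb Ee^{\sqrt u\langle\mathbf g,\mathbf H\xi\rangle}\le\mathbb Ee^{u\|\mathbf H^\top\mathbf g\|_2^2/2}=\prod_j(1-u\mu_j)^{-1/2}\le\exp\frac{u\Phi^2}{2(1-u\Lambda^2)}=e^{\lambda\Phi/2}.$$
Now use $\lambda\|\mathbf H\xi\|_2\le u\|\mathbf H\xi\|_2^2/2+\lambda^2/(2u)$. ∎

**Lemma 9.** *There is a universal constant $C_0\ge1$ with the following property. If $\mathcal Y\subset[0,\infty)^n$ lies in the unit ball and is totally ordered coordinatewise, then $\mathbb E\exp\sup_{\mathbf y\in\mathcal Y}\langle\sigma',\mathbf y\rangle\le C_0$.*

*Proof.* We may add $0$ to $\mathcal Y$. If $0\le\mathbf y\le\mathbf y'$ coordinatewise, then
$$\|\mathbf y'-\mathbf y\|_2^2\le\|\mathbf y'\|_2^2-\|\mathbf y\|_2^2.\tag{5.4}$$
Hence $\mathcal Y$ has a cover of radius $x$ with at most $1+x^{-2}$ points. The tail form of Dudley's inequality [20, Theorem 8.1.6] bounds the supremum by $C\big(\int_0^1\sqrt{\log(1+x^{-2})}\,dx+u\big)$ with probability at least $1-2e^{-u^2}$. Integrating this tail proves the claim. ∎

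### 5.2 Penalized Rademacher Processes

Fix $\theta\in\mathcal A$ and put $\xi=\Sigma\theta$. This vector satisfies the hypotheses of Lemmas 7 and 8, and $|\xi_i|\le\sqrt c$.

For each neuron,
$$z_a-z_a^{(0)}=\big(\Pi_a(\mathbf w_a-\mathbf w_a^{(0)})\big)^\top\mathbf h_a^{(0)}+\sum_{b\in\mathrm{hp}(a)}w_{ab}\big(\gamma(z_b)-\gamma(z_b^{(0)})\big).$$
By induction, $r_a=0$ implies $z_a=z_a^{(0)}$. When $r_a>0$, define $\mathbf t_a,\mathbf f_a\in\mathbb R^n$ by
$$t_{a,i}=\frac{z_a(\mathbf x_i)-z_a^{(0)}(\mathbf x_i)}{r_a},\qquad f_{a,i}=\phi^a_{r_a,i}(t_{a,i}),\qquad\phi^a_{r,i}(t)=\frac{\gamma(z_a^{(0)}(\mathbf x_i)+rt)-\gamma(z_a^{(0)}(\mathbf x_i))}r.$$
Each $\phi^a_{r,i}$ is 1-Lipschitz and vanishes at zero. For some unit vector $\mathbf u$,
$$\mathbf t_a=p_a(\dagger)\frac{\mathbf H_a^\top\mathbf u}{\alpha_a}+\sum_bp_a(b)\,\mathrm{sign}(w_{ab})\,\mathbf f_b.\tag{5.5}$$
Here and below, terms of probability zero are omitted. Another induction gives
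$$|f_{a,i}|\le|t_{a,i}|\le T_i:=\max_b\|\mathbf h_b^{(0)}(\mathbf x_i)\|_2/\alpha_b,\qquad\text{where}\quad\sum_{i=1}^nT_i^2\le N\Phi^2.\tag{5.6}$$

Let $\pi_a:(0,\infty)\to[0,\infty)$ be penalty functions. Define
$$D_a^-=\mathrm{KL}(p_a\|q_a)+\sum_bp_a(b)D_b,\qquad D_a=D_a^-+\pi_a(r_a),$$
$$Y_a^-(\lambda)=\sup_{\mathbf W:r_a>0}\big[\lambda|\langle\xi,\mathbf t_a\rangle|-D_a^-\big]_+,\qquad Y_a(\lambda)=\sup_{\mathbf W:r_a>0}\big[\lambda|\langle\xi,\mathbf f_a\rangle|-D_a\big]_+.$$
An empty supremum is read as zero. The chain rule for relative entropy shows that
$$\mathcal D_\pi:=\log|\mathcal A|+\mathrm{KL}(p_o\|q_o)+\sum_ap_o(a)D_a=\log|\mathcal A|+\mathrm{KL}(P\|Q)+\mathbb E_P\sum_{\text{visited }a}\pi_a(r_a).\tag{5.7}$$
As before, $\mathcal D_\pi=0$ if $\kappa_{\mathcal A}=0$. The following lemma reduces both upper bounds to an estimate for a single activation.

**Lemma 10.** *Let $\lambda>0$ and $A,C_1\ge1$. Suppose that*
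$$\mathbb Ee^{Y_a(\lambda')}\le C_1\,\mathbb Ee^{Y_a^-(A\lambda')}\tag{5.8}$$
*for every neuron $a$, every $\theta\in\mathcal A$ and every $0<\lambda'\le A^L\lambda$. If $\nu\le R_V$, $\kappa_{\mathcal A}\le R$ and $\kappa_{\mathcal A}\mathcal D_\pi\le RD$ on $\mathcal K$, then*
$$n\mathfrak R_S(\mathcal K)\le\sqrt cR_V\|\mathbf H_o\|_F+R\Big(A^L\Phi+\frac{A^{2L}\lambda\Lambda^2}2+\frac{D+L\log C_1}\lambda\Big).$$

*Proof.* By (5.5),
$$\lambda'|\langle\xi,\mathbf t_a\rangle|-D_a^-\le p_a(\dagger)\frac{\lambda'\|\mathbf H_a\xi\|_2}{\alpha_a}+\sum_bp_a(b)Y_b(\lambda')-\mathrm{KL}(p_a\|q_a).$$
Apply (5.1). The resulting upper bound is nonnegative and does not depend on $\mathbf W$, so
$$e^{Y_a^-(\lambda')}\le q_a(\dagger)e^{\lambda'\|\mathbf H_a\xi\|_2/\alpha_a}+\sum_{b\in\mathrm{hp}(a)}q_a(b)e^{Y_b(\lambda')}.$$
By Lemma 8, $\mathbb Ee^{Y_a^-(\lambda')}\le\max\{M(\lambda'),\max_{b\in\mathrm{hp}(a)}\mathbb Ee^{Y_b(\lambda')}\}$.

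Let $h$ be the largest number of neurons on a directed path ending at $a$. Induction on $h$, using (5.8), gives $\mathbb Ee^{Y_a(\lambda')}\le C_1^hM(A^h\lambda')$ whenever $A^h\lambda'\le A^L\lambda$. Write $Y_a^\theta$ to display the dependence on $\theta$, and set
$$U=\log\Big(\frac1{|\mathcal A|}\sum_{\theta\in\mathcal A}\sum_{a\in\mathrm{hp}(o)}q_o(a)e^{Y_a^\theta(\lambda)}\Big).$$
Then $U\ge0$, and Jensen's inequality gives $\mathbb EU\le L\log C_1+\log M(A^L\lambda)$.

At the output node,
$$\sum_i\boldsymbol\sigma_i^\top\Psi_{\mathbf W,\mathbf V}(\mathbf x_i)=\sum_i\boldsymbol\sigma_i^\top\Psi^{(0)}(\mathbf x_i)+\mathrm{tr}\big((\mathbf V-\mathbf V^{(0)})\Pi_o\mathbf H_o\Sigma\big)+\sum_ar_a\langle\Sigma\mathbf v_a,\mathbf f_a\rangle.$$
The first term has mean zero. The second is at most $R_V\|\mathbf H_o\Sigma\|_F$, whose mean is at most $\sqrt cR_V\|\mathbf H_o\|_F$. The third vanishes if $\kappa_{\mathcal A}=0$. Otherwise it is at most
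$$\kappa_{\mathcal A}\sum_ap_o(a)\max_{\theta\in\mathcal A}|\langle\Sigma\theta,\mathbf f_a\rangle|\le\frac{\kappa_{\mathcal A}}\lambda\sum_ap_o(a)\Big(\max_{\theta\in\mathcal A}Y_a^\theta(\lambda)+D_a\Big)\le\frac{\kappa_{\mathcal A}}\lambda(U+\mathcal D_\pi),$$
where we used (5.1) again. In both cases it is at most $R(U+D)/\lambda$. Taking expectations completes the proof. ∎

### 5.3 Proof of Rademacher Complexity Bounds

**Proof of Theorem 1.** Let $\eta=\epsilon/L$ and $\pi_a(r)=\log\big(4(2+|\log(r/\rho_a)|)^2/\eta\big)$. By (5.7), $\mathcal D_\pi=\mathcal D$. We verify (5.8) with $A=e^\eta$ and $C_1=1$.

Fix a neuron $a$. For $k\in\mathbb Z$, let
$$\varrho_k=\rho_ae^{k\eta},\qquad I_k=[\varrho_k,\varrho_{k+1}),\qquad\omega_k=\int_{k\eta}^{(k+1)\eta}\frac{dx}{2(1+|x|)^2}.$$
Then $\sum_k\omega_k=1$. Since $\eta\le1$, we have $e^{-\pi_a(r)}\le\omega_k/2$ for $r\in I_k$.

When $r_a\in I_k$, put $\mu=r_a/\varrho_k\in[1,e^\eta)$. The definition of $\phi$ gives
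$$\mu f_{a,i}=\phi^a_{\varrho_k,i}(\mu t_{a,i}).\tag{5.9}$$
For a sign $\varsigma$, define
$$Y_{k,\varsigma}=\sup_{\mathbf W:r_a\in I_k}\big[\varsigma\lambda'\langle\xi,\mu\mathbf f_a\rangle-D_a^-\big]_+.$$
Because $\mu\ge1$ and every $Y_{k,\varsigma}$ is nonnegative,
$$e^{Y_a(\lambda')}\le\sum_{k,\varsigma}\frac{\omega_k}2e^{Y_{k,\varsigma}}.$$

For fixed $k$, the contractions in (5.9) do not depend on $\mathbf W$. Apply Lemma 7 with $f=\varsigma\lambda'\mu\mathbf f_a$, $t=\lambda'\mu\mathbf t_a$, $y=0$ and $g=-D_a^-$. To represent the positive part, add one index at which $f,t,g$ vanish. We obtain $\mathbb Ee^{Y_{k,\varsigma}}\le\mathbb Ee^{Y_a^-(e^\eta\lambda')}$, which proves (5.8) for all $\lambda'>0$.

Lemma 10 now bounds the path term by $R(e^\epsilon\Phi+e^{2\epsilon}\lambda\Lambda^2/2+D/\lambda)$. Take the infimum over $\lambda>0$. ∎

**Proof of Theorem 2.** Use the net in (5.3) and uniform reference transitions. Put
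$$E=c+L\log((2+B)N),\qquad\lambda=\frac{\sqrt E}\Lambda,\qquad A=1+\frac1L,$$
$$\tau=\frac1{e\lambda(L+1)\sqrt c},\qquad K=1+\Big\lfloor\frac{B^2N\Phi^2}{\tau^2}\Big\rfloor.$$
Take the constant penalty $\pi_a=\log(2K)$. We verify (5.8) with $C_1=C_0$.

*Step 1: a monotone curve controls the scale.* Fix $a$ and write $z_i=z_a^{(0)}(\mathbf x_i)$. Let $\psi$ be a version of $\gamma'$ with total variation at most $B$. Then $\phi^a_{r,i}(t)=\int_0^t\psi(z_i+rx)\,dx$. Define
$$J_i(r)=\int_0^{T_i}\mathrm{TV}\big(\psi;[z_i-rx,z_i+rx]\big)\,dx.$$
This function is nondecreasing and takes values in $[0,BT_i]$. Total variation is additive over adjacent intervals, so
$$|\phi^a_{r,i}(t)-\phi^a_{r',i}(t)|\le|J_i(r)-J_i(r')|\qquad\text{for }|t|\le T_i.$$
Since $1/A+1/(L+1)=1$, it follows that for $|t|,|t'|\le T_i$,
$$\begin{aligned}|\phi^a_{r,i}(t)-\phi^a_{r',i}(t')|&\le|t-t'|+|J_i(r)-J_i(r')|\\&\le\max\big\{A|t-t'|,\ (L+1)|J_i(r)-J_i(r')|\big\}.\end{aligned}\tag{5.10}$$

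*Step 2: cutting the curve.* By (5.6), the intervals
$$I_k=\{r>0:\lfloor\|J(r)\|_2^2/\tau^2\rfloor=k\},\qquad0\le k<K,$$
partition $(0,\infty)$. On a nonempty $I_k$, let $\underline J$ be the coordinatewise infimum of $J$. By monotonicity it is a limit of values of $J$ on $I_k$, so $\|\underline J\|_2^2\ge k\tau^2$. By (5.4), the nonnegative monotone curve $\beta(r)=J(r)-\underline J$ satisfies $\|\beta(r)\|_2\le\tau$ on $I_k$.

*Step 3: contraction.* Let $\lambda'\le A^L\lambda\le e\lambda$, and put
$$Y_{k,\varsigma}=\sup_{\mathbf W:r_a\in I_k}\big[\varsigma\lambda'\langle\xi,\mathbf f_a\rangle-D_a^-\big]_+.$$
Then $e^{Y_a(\lambda')}\le\frac1{2K}\sum_{k,\varsigma}e^{Y_{k,\varsigma}}$. For nonempty $I_k$, (5.6) and (5.10) allow us to apply Lemma 7 with
$$f=\varsigma\lambda'\mathbf f_a,\qquad t=A\lambda'\mathbf t_a,\qquad y=(L+1)\lambda'\beta(r_a),\qquad g=-D_a^-.$$
The extra index for the positive part has $f=t=0$, $g=0$, and an arbitrary scale in $I_k$. We get
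$$\mathbb Ee^{Y_{k,\varsigma}}\le\mathbb E_\xi\Big[e^{Y_a^-(A\lambda')}\,\mathbb E_{\sigma'}\exp\sup_{r\in I_k}\sum_i\sigma_i'(L+1)\lambda'|\xi_i|\beta_i(r)\Big].$$
The coefficient vectors in the inner supremum are nonnegative and totally ordered. Their norms are at most $(L+1)e\lambda\sqrt c\,\tau=1$. Lemma 9 bounds the inner expectation by $C_0$. For empty $I_k$ we have $Y_{k,\varsigma}=0$. Averaging over $k$ and $\varsigma$ proves (5.8).

*Step 4: the total penalty.* By (4.1) and (5.7),
$$\mathcal D_\pi\le D:=c\log5+L\log(m+1)+L\log(2K).$$
Since $L,m\le N$, we have $K\le(1+30B^2N^3)\,c\,(1+\lambda\Phi)^2$. Apply the inequality $L\log x\le L\log L+x$ with $x=c$ and with $x=1+\lambda\Phi$. This gives $D+L\log C_0\lesssim E+\lambda\Phi$.

Lemma 10, with $\frac87R$ in place of $R$, bounds the path term by
$$CR\big(\Phi+\lambda\Lambda^2+E/\lambda\big)=CR\big(\Phi+2\Lambda\sqrt E\big).\qquad∎$$

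**Proof of Corollary 6.** Take $\alpha_a=1$ and $\Pi_a=I$. For $\Gamma\ge1$, differentiation shows that $t\mapsto t\log(2+\log(\Gamma/t))$ is increasing on $(0,1]$. Below, $t=\kappa_{\mathcal A}/R$, and we may assume $t>0$.

For (a) and (b), take $\mathbf V^{(0)}=0$, $\rho_j=R_W$ and $q_o$ uniform. Suppose that $R_W\sum_j\|\mathbf v_j\|_{\mathcal A}\le\Gamma R$ on the class. Since $r_j\le R_W$, Jensen's inequality gives
$$\mathbb E_P|\log(r_j/R_W)|\le\log\mathbb E_P[R_W/r_j]\le\log(\Gamma/t).$$
A second application of Jensen's inequality and the monotonicity above give
$$t\mathcal D\le\log\big(4m|\mathcal A|(2+\log\Gamma)^2/\epsilon\big).$$
With the standard basis, $\sum_j\|\mathbf v_j\|_1\le\sqrt{cm}R_V$, and Theorem 1 gives (a). With the net in (5.3), take $R=\frac87R_WR_V$, $\Gamma=\sqrt m$ and $\epsilon=1/2$. This gives the upper bound in (b).

The lower bound in (b) extends the argument of [12] to several outputs. Fixing $\mathbf W=\mathbf W^{(0)}$ gives $n\mathfrak R_S\ge R_V\mathbb E\|\mathbf H_o\Sigma\|_F\ge T_0/\sqrt2$. Using only the neuron of smallest initial norm, the class also contains $\mathbf x\mapsto\frac12R_WR_V\gamma(\mathbf u^\top\mathbf x)\theta$ for all unit vectors $\mathbf u,\theta$. Since $x=\gamma(x)-\gamma(-x)$, we get $n\mathfrak R_S\ge\frac14R_WR_V\mathbb E\|\mathbf X\Sigma\|_\sigma$. Now use (5.2).

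For (c), take $\mathcal A=\{1\}$, $R=\|\bar{\mathbf v}\|_2R_W$, $q_o(j)=\bar v_j^2/\|\bar{\mathbf v}\|_2^2$ and $\rho_j=R_W\sqrt{q_o(j)}$. Put $u_j=r_j/\rho_j$. Then $\sum_jq_o(j)u_j^2\le1$ and $p_o(j)\le q_o(j)u_j/t$. Thus $\mathbb E_Pu_j$ and $\mathbb E_Pu_j^{-1}$ are both at most $1/t$. By Jensen's inequality,
$$\mathrm{KL}(P\|Q)\le2\log(1/t),\qquad\mathbb E_P|\log u_j|\le\log\mathbb E_P(u_j+u_j^{-1})\le\log(2/t).$$
Hence $t\mathcal D\le2/e+\log\big(4(2+\log2)^2/\epsilon\big)\le\log(61/\epsilon)$, and Theorem 1 applies. ∎

### 5.4 Proof of Lower Bounds

**Proof of Theorem 3.** We split the sample into $Ls$ groups. The choice of a neuron in layer $l$ will select the slope of the activation on $s$ of these groups.

*Step 1: an auxiliary process.* Let $\mathbf u_*$ be a top left singular vector of $\mathbf X$. Put $\zeta_i=\mathbf u_*^\top\mathbf x_i$ and $b_x=\max_i\|\mathbf x_i\|_2$. Distribute the indices among groups $I_{l,k}$, with $l\le L$ and $k\le s$. Always add the next index to a group with the smallest load $\sum_{i\in I_{l,k}}\zeta_i^2$. The final loads differ by at most $b_x^2$, so each is at least $\|\mathbf X\|_\sigma^2/(Ls)-b_x^2$.

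Let $\beta$ satisfy $|1-\beta|\ge\Delta/3$. Given $\chi^1,\dots,\chi^L\in\{0,1\}^s$ and $i\in I_{l,k}$, put $\mu_i=1$ if $\chi^l_k=1$, and $\mu_i=\beta$ otherwise. Define
$$\Xi=\mathbb E\max_{\chi^1,\dots,\chi^L}\ \sup_{\|\mathbf u\|_2=\|\theta\|_2=1}\ \sum_i\mu_i(\mathbf u^\top\mathbf x_i)(\theta^\top\boldsymbol\sigma_i).$$
The choice $\mu\equiv1$ gives $\Xi\ge\mathbb E\|\mathbf X\Sigma\|_\sigma$.

Next take $\mathbf u=\mathbf u_*$ and let $\theta$ be the first basis vector. With $Z_{l,k}=\sum_{i\in I_{l,k}}\sigma_{i1}\zeta_i$, the Khintchine inequality gives
$$\Xi\ge\sum_{l,k}\mathbb E\max\{Z_{l,k},\beta Z_{l,k}\}=\frac{|1-\beta|}2\sum_{l,k}\mathbb E|Z_{l,k}|\ge\frac\Delta{6\sqrt2}\big(\|\mathbf X\|_\sigma\sqrt{Ls}-Ls\,b_x\big).$$
We have $\Delta\le2$ and $Ls\,b_x\le\|\mathbf X\|_F$. Combining these estimates with (5.2) yields
$$\|\mathbf X\|_F+\|\mathbf X\|_\sigma\big(\sqrt c+\Delta\sqrt{Ls}\big)\le10\sqrt2\,\Xi.\tag{5.11}$$
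Since $40\sqrt2<60$, it suffices to show that $n\mathfrak R_S\ge R\Xi/4$.

*Step 2: the initialization.* Let $\mathbf M$ be an invertible $Ls\times Ls$ matrix with entries in the range of $\gamma$. Such a matrix exists because the range contains an interval. For the ReLU take $\mathbf M=I$. Let $t_0,t_1$ be real numbers, chosen below. We use two kinds of neurons.

- Every layer except the last has $Ls$ *label neurons*. On each group they output the corresponding column of $\mathbf M$.
- Layer $l$ has two *gates* with identical incoming weights for each $\chi\in\{0,1\}^s$. Their preactivation is $t_{\chi_k}$ on $I_{l,k}$, and $t_1$ on all groups $I_{l',k}$ with $l'\ne l$.

This uses at most $Ls+2^{s+1}\le m$ neurons per layer. In the first layer, linear independence lets us prescribe any preactivations on the sample. In later layers, the invertibility of $\mathbf M$ lets us prescribe any preactivations that are constant on the groups, using only edges from label neurons. All other initial weights, including $\mathbf V^{(0)}$, are zero.

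Given $\chi^1,\dots,\chi^L$, let $a_l,a_l'$ be the two gates of type $\chi^l$ in layer $l$. Let $\mathbf u,\theta$ be unit vectors and let $\rho>0$.

*Step 3: case (a).* Take $t_1=0$, $t_0=-\rho b_x$ and $\beta=0$. Initially all gates output zero on the sample. Hence $\mathbf H_o=0$, and the canonical weights do not depend on $\rho$.

Add $\rho\mathbf u$ to $\mathbf w_{a_1}$, set $w_{a_la_{l-1}}=1$ for $l\ge2$, and set $\mathbf v_{a_L}=R\theta/(2\rho)$. Then $r_{a_L}=\rho+\sum_{l\ge2}\alpha_{a_l}$ and $\nu=R/(2\rho)$. For large $\rho$, all these networks belong to $\mathcal B(R,R_V)$. Their outputs are
$$\Psi(\mathbf x_i)=\tfrac R2\,\mu_i\,\gamma(\mathbf u^\top\mathbf x_i)\,\theta.$$
The identity $x=\gamma(x)-\gamma(-x)$ and the symmetry $(\mathbf u,\theta)\mapsto(-\mathbf u,-\theta)$ give $n\mathfrak R_S\ge R\Xi/4$.

*Step 4: case (b).* Choose points of differentiability with $|\gamma'(t_1)|^L\ge1/2$ and $|\gamma'(t_0)-\gamma'(t_1)|\ge\Delta/3$. Put $\beta=\gamma'(t_0)/\gamma'(t_1)$.

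Add $\rho\mathbf u$ to $\mathbf w_{a_1}$. For $l\ge2$, set $w_{a_la_{l-1}}=1$ and $w_{a_la'_{l-1}}=-1$. Finally set $\mathbf v_{a_L}=-\mathbf v_{a_L'}=R\theta/\rho$.

Paired gates agree on all of $\mathcal X$ at the initialization. The minimal projections therefore annihilate every change made after the first layer. Thus $\nu=0$, $r_{a_l}\le\rho$ for all $l$, and all other $r_a$ vanish. These networks belong to $\mathcal B(R,0)$ for every $\rho>0$.

By the chain rule, as $\rho\to0$,
$$\Psi(\mathbf x_i)\longrightarrow R\,\gamma'(t_1)^L\,\mu_i\,(\mathbf u^\top\mathbf x_i)\,\theta.$$
It follows that $n\mathfrak R_S\ge R\Xi/2$. ∎

**Remark 3.** When $L=1$, Step 3 also works with $\rho=R_W$ and $\mathbf v_{a_1}=R_V\theta$. Under the hypotheses of Theorem 3, the ReLU class in Corollary 6(b) can therefore have $T_0=0$ and
$$n\mathfrak R_S\gtrsim R_WR_V\big(\|\mathbf X\|_F+\|\mathbf X\|_\sigma\sqrt{c+\log m}\big).$$

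**Proof of Proposition 4.** Throughout, $L=c=1$, $\mathcal A=\{1\}$, $\alpha_a=\rho_a=1$, and $Q$ is uniform. The projections of the neurons are identities.

(i) Take one neuron, $\gamma(x)=x$, $\mathbf X=I_n$, $v=v^{(0)}=1$ and $\|\mathbf w-\mathbf w^{(0)}\|_2=1$. Then $n\mathfrak R_S=\sqrt n=\Phi$, while $\Lambda=1$ and $\mathcal D=\log(16/\epsilon)$. Letting $n\to\infty$ gives $c_1\ge1$.

Next take $\gamma(x)=|x|$. Let $n\ge k$ be a power of two, let $\mathbf s_1,\dots,\mathbf s_k\in\{\pm1\}^n$ be orthogonal, and put $\mathbf x_i=(1,\tau s_{1i},\dots,\tau s_{ki})$. For each $j\le k$, use two neurons with initial weight $\mathbf e_{j+1}/\tau$. Let $\mathbf V^{(0)}=0$ and let $\Pi_o$ be minimal.

The $j$-th network adds $\mathbf e_1$ to one neuron of pair $j$, and gives that neuron and its partner the output weights $1$ and $-1$. It outputs $|s_{ji}+1|-1=s_{ji}$. It has $\nu=0$, $\kappa_{\mathcal A}=1$ and $\mathcal D=\log(32k/\epsilon)$. Also $\Lambda\le\Phi=\sqrt{n(1+k\tau^2)}$. Let $\tau\to0$ and then $n\to\infty$. The central limit theorem gives
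$$\mathbb E\max_{j\le k}g_j\le c_1+c_2\sqrt{\log(32k/\epsilon)}$$
for independent standard Gaussians $g_j$. The left side is $(1+o(1))\sqrt{2\log k}$, so $c_2\ge\sqrt2$.

(ii) For each $n$, list $\{\pm1\}^n$ as $\mathbf s^1,\dots,\mathbf s^{2^n}$. Choose pairwise disjoint intervals $[z_{n,i},z_{n,i}+1]\subset(0,\infty)$ for all $1\le i\le n$. Let $\gamma$ vanish outside their interiors. Inside them, set
$$\gamma(z_{n,i}+3^{-k})=\tfrac12\,3^{-k}s_i^k,\qquad1\le k\le2^n,$$
and interpolate linearly. Between consecutive points $3^{-k-1}$ and $3^{-k}$, the absolute slope is at most $\frac12\cdot\frac43/\frac23=1$. On the two end pieces it is at most $1/2$. Hence $\gamma$ is 1-Lipschitz.

Let $\bar z=\max_iz_{n,i}$, $\mathbf x_i=(1,z_{n,i}/\bar z)$ and $\mathbf w^{(0)}=(0,\bar z)$. Then $\mathbf H_o=0$. The network with $\mathbf w=\mathbf w^{(0)}+3^{-k}\mathbf e_1$ and $v=3^k$ has path-norm $1$ and outputs $\mathbf s^k/2$. These networks realize every sign pattern, so their complexity is $1/2$. ∎

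### 5.5 Proof of Theorem 5

For positive integers $k_1,k_2,k_3$, let
$$\mathcal K_k=\{\nu\le\tau k_1,\ \kappa_{\mathcal A}\le\tau k_2,\ \mathcal D\le k_3\}.$$
These sets do not depend on the sample. By Maurer's vector contraction inequality [15], the Rademacher complexity of the corresponding loss class is at most $\sqrt2G\,\mathfrak R_S(\mathcal K_k)$. The standard bound [9, Theorem 3.3] then gives, with probability at least $1-\delta_k$,
$$\sup_{\mathcal K_k}(F-F_S)\le2\sqrt2G\,\mathfrak R_S(\mathcal K_k)+3\bar\ell\sqrt{\frac{\log(2/\delta_k)}{2n}}.$$
Take $\delta_k=\delta/\prod_jk_j(k_j+1)$. These numbers sum to $\delta$. A union bound and Theorem 1 finish the proof. ∎

## 6 Conclusion

We extended the initialization-dependent path-norm bound of Lei and Xie to arbitrary feedforward graphs and sharpened it for one hidden layer. For the standard activations, the dependence on the data, the depth, the width and the number of outputs is determined up to a constant factor, in the worst case over initializations.

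The results have limits. Our path-norm involves the absolute values of the inner weights, so it can grow with the width when these layers are dense. Theorem 3 shows that the bound is optimal as a function of this norm. It does not show that the norm is small after training, and we report no experiments. The lower bound also uses a designed initialization and linearly independent inputs. Our analysis does not determine the exact rate for random initializations or for low-dimensional data.
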